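# A Short Proof That No Machine Learnable Class Is Maximal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case and Fulk proved that every class of computable functions learnable in the limit can be enlarged by infinitely many functions and remain learnable. We give a shorter proof. One lemma says that a learnable class can be enlarged whenever some computable rule for extending finite sequences avoids it. The theorem for $\mathbf{Ex}^a$ then follows from three rules: append 0, append 1, and force a mind change. No program output by the learner is ever run. The same lemma gives the theorem for $\mathbf{Bc}^m$ and the versions for 0,1-valued functions and for restricted machines.

## 1. INTRODUCTION

A machine can learn every function that is eventually 0 by always guessing that the values it has not yet seen are 0. Its guesses settle on a correct program, so it is said to **Ex**-*identify* these functions [5, 7]. A slightly better machine also learns every function that is eventually 1, and so gains infinitely many functions. One may wonder whether such gains ever run out.

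**Definition 1** [4]. An **Ex**-identifiable class of computable functions is **Ex**-*maximal* iff each of its **Ex**-identifiable superclasses has only finitely many additional members.

Answering a question of Wiehagen, Case and Fulk [4] showed that no class is **Ex**-maximal, and that the same holds for the more liberal criteria $\mathbf{Ex}^a$ and $\mathbf{Bc}^m$. They separate machines that identify a dense class from those that do not. For the former they diagonalize in stages against the values computed by the machine's conjectures. For the latter they use a second construction with an auxiliary learner.

Section 3 proves their theorems with a single machine construction. The only outside result needed is the S-m-n theorem. Section 4 compares the proof with earlier ones and credits the ideas it borrows.

## 2. PRELIMINARIES

Let $N=\{0,1,2,\dots\}$. Throughout, $i,m,x\in N$ and $a\in N\cup\{*\}$. We fix an acceptable numbering $\varphi$ of the partial computable functions [9] and write $\mathcal R$ for the class of total computable functions.

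For a partial function $\psi$ and a total function $f$, an *error* is an argument at which $\psi$ is undefined or differs from $f$. We write $\psi=^m f$ if there are at most $m$ errors, and $\psi=^*f$ if there are finitely many.

The letters $\rho,\sigma,\tau$ denote finite sequences of numbers, and $|\sigma|$ is the length of $\sigma$. A total function is identified with its sequence of values. Between sequences, $\subseteq$ means "is an initial segment of," and $\subset$ is its proper version. The sequence $\sigma0^i1$ is $\sigma$ followed by $i$ zeros and a one.

As in [4], an *inductive inference machine* (IIM) is a total computable map $M$ from finite sequences to programs. It *converges* on $f$ to $p$ iff $M(\tau)=p$ for all but finitely many $\tau\subset f$. The criteria of success are as follows [2, 3, 5, 7].

- $\mathbf{Ex}^a(M)$ is the class of $f\in\mathcal R$ on which $M$ converges to some $p$ with $\varphi_p=^a f$.
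- $\mathbf{Bc}^a(M)$ is the class of $f\in\mathcal R$ such that $\varphi_{M(\tau)}=^a f$ for all but finitely many $\tau\subset f$.

The criterion $\mathbf{Ex}$ is $\mathbf{Ex}^0$. The letter $\mathbf I$ stands for any of these criteria, and $\mathcal S\in\mathbf I$ means that $\mathcal S\subseteq\mathbf I(M)$ for some IIM $M$. Altering finitely many of the outputs of $M$ along $f$ does not affect whether $f\in\mathbf I(M)$.

## 3. RESULTS

**Definition 2** [4]. A class $\mathcal S\in\mathbf I$ is $\mathbf I$-*maximal* iff $\mathcal S'-\mathcal S$ is finite whenever $\mathcal S\subseteq\mathcal S'\in\mathbf I$.

**Definition 3.** A *rule* is a total computable map $h$ on finite sequences such that $\rho\subset h(\rho)$ for every $\rho$. We write $h^\infty(\rho)$ for the union of the chain
$$\rho\subset h(\rho)\subset h(h(\rho))\subset\cdots.$$
This is a total function, computable uniformly in $\rho$. A class $\mathcal S$ is *avoidable* iff there are a rule $h$ and a sequence $\sigma$ such that $h^\infty(\rho)\notin\mathcal S$ for all $\rho\supseteq\sigma$.

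**Lemma 1.** *An avoidable class is not $\mathbf I$-maximal.*

*Proof.* Let $\mathcal S\subseteq\mathbf I(M)$, and let $h$ and $\sigma$ witness that $\mathcal S$ is avoidable. Put $f_i=h^\infty(\sigma0^i1)$. The $f_i$ lie outside $\mathcal S$, and they are distinct because the sequences $\sigma0^i1$ are pairwise incomparable. By the S-m-n theorem, take a computable $p$ with $\varphi_{p(i)}=f_i$, and define the IIM
$$
M'(\tau)=\begin{cases}p(i)&\text{if }\sigma0^i1\subseteq\tau\subset f_i,\\ M(\tau)&\text{if there is no such }i.\end{cases}
$$
(At most one $i$ can qualify, and it can be read off $\tau$.)

On $f_i$, the machine $M'$ converges to $p(i)$. Any other function $f$ extends at most one $\sigma0^i1$ and differs somewhere from the corresponding $f_i$. So $M'(\tau)=M(\tau)$ for all sufficiently long $\tau\subset f$. Hence $\mathcal S\cup\{f_i:i\in N\}\subseteq\mathbf I(M')$. ∎

**Theorem 1** (Case and Fulk). *No class is $\mathbf{Ex}^a$-maximal, for any $a\in N\cup\{*\}$.*

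*Proof.* Let $\mathcal S\subseteq\mathbf{Ex}^a(M)$. By Lemma 1 it suffices to show that $\mathcal S$ is avoidable. Suppose it is not.

The rules "append 0" and "append 1" then show that every $\sigma$ has two extensions in $\mathcal S$, one eventually 0 and one eventually 1. No program computes both with finitely many errors, so $M$ is not constant on the finite extensions of $\sigma$. Therefore
$$h(\sigma)=\text{the first }\tau\supset\sigma\text{ with }M(\tau)\ne M(\sigma)$$
is a rule, where "first" refers to a fixed effective listing of the finite sequences. But $M$ converges on no $h^\infty(\rho)$, so $\mathcal S$ is avoidable, a contradiction. ∎

**Theorem 2** (Case and Fulk). *No class is $\mathbf{Bc}^m$-maximal, for any $m\in N$.*

*Proof.* Let $\mathcal S\subseteq\mathbf{Bc}^m(M)$, and again suppose that $\mathcal S$ is not avoidable. Then every $\sigma$ has an eventually 0 extension in $\mathcal S$. Since $M$ identifies that extension, there is a $\tau\supseteq\sigma$ such that $\varphi_{M(\tau)}(x)=0$ for $m+1$ distinct arguments $x\ge|\tau|$.

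Given $\sigma$, find some such $\tau$ and arguments by dovetailing. Let $h(\sigma)$ be $\tau$ followed by just enough ones to cover those arguments. Then $h$ is a rule. On any function extending $h(\sigma)$, the machine $M$ makes a conjecture with more than $m$ errors after reading at least $|\sigma|$ values.

Each $h^\infty(\rho)$ extends $h(\sigma)$ for arbitrarily long $\sigma$, and hence lies outside $\mathbf{Bc}^m(M)$. So $\mathcal S$ is avoidable, a contradiction. ∎

Theorem 2 does not extend to $\mathbf{Bc}^*$. Harrington showed that $\mathcal R\in\mathbf{Bc}^*$ (see [5]), which makes $\mathcal R$ maximal for that criterion.

Both theorems also hold when only 0,1-valued functions are admitted. The proofs are unchanged if "sequence" is read as "binary sequence" throughout.

Case and Fulk further note that their improvement preserves each of the following properties of $M$.

- *Popperian:* every $\varphi_{M(\tau)}$ is total.
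- *Postdictively complete:* every $\varphi_{M(\tau)}$ extends $\tau$.
- *Postdictively consistent:* no $\varphi_{M(\tau)}$ has a defined value that contradicts $\tau$.
- *Reliable:* $M$ identifies every function on which it converges.

Ours preserves them too. The proof of Theorem 1 shows that $\mathbf{Ex}^a(M)$ is avoidable, so the machine $M'$ of Lemma 1 improves $M$ infinitely. Each $M'(\tau)$ is either $M(\tau)$ or a program for a total extension of $\tau$, which accounts for the first three properties. Reliability is preserved because $M'$ identifies each $f_i$ and eventually agrees with $M$ on every other function.

## 4. RELATED WORK AND FURTHER PROBLEMS

The ingredients above have precedents. The machine in Lemma 1 adapts the one in Claim 3 of [4], and the rule in Theorem 2 is essentially the diagonal step of [4]. Forcing infinitely many mind changes goes back to Gold [7] and is standard in [3, 5]. Rules are computable strategies of the Banach–Mazur kind, and the associated notion of effective category was applied to learning by Fortnow et al. [6].

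The closest later work is by Jain, Kötzing, and Stephan [8]. They show that no algorithm infinitely improves all **Ex**-learners of non-dense classes, but that there are two algorithms such that each learner is improved by one of them. As we recall their argument, which we have not rechecked in detail, it divides learners according to whether they have a *stabilizing sequence*, that is, a $\sigma$ on whose extensions the learner is constant. It forces mind changes when there is none, and uses a separate extension procedure when there is one. The use of mind changes for this problem should therefore be credited to them.

The simplification here is that one lemma both supplies the mind changes and exploits them. A learner with a stabilizing sequence needs no construction of its own, because "append 0" or "append 1" already avoids its class. This observation is insensitive to finitely many errors, so it covers every $a$ at once.

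Compared with [4], the proof of Theorem 1 drops the simulation of conjectures, the diagonal witnesses and the two claims that verify their construction, and the second machine with its auxiliary learner. It also needs no modification for 0,1-valued functions. For Theorem 2 the saving is smaller, since conjectures must still be run. Compared with [8], we use one extension procedure instead of two. We do not obtain their effectiveness results, which the nonexistence of maximal classes does not require.

The one noneffective step is the choice of a rule and a sequence $\sigma$ that witness avoidability, and this step cannot be removed. Lemma 1 builds $M'$ effectively from $M$, $h$, and $\sigma$. However, no algorithm transforms every IIM $M$ into an $M'$ with $\mathbf{Ex}(M)\subsetneq\mathbf{Ex}(M')$ ([5]; see [4, Section 4]).

If $M$ may consult an oracle, the functions obtained by forcing mind changes need not be computable, and the proof breaks down. With a high oracle, $\mathcal R$ itself is **Ex**-identifiable [1] and hence maximal. We do not know whether any oracle that is not high admits a maximal class.
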